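# A Short Proof that CSMA Scheduling with Collisions Approaches Throughput-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Walrand showed that slotted CSMA with collisions, in a network without hidden nodes, can approach the maximal throughput if each link adapts its payload length and stays saturated by sending dummy bits. We give a short proof of their theorem, including the throughput formula and the existence of the optimal payload lengths on which it rests. First, the stationary distribution is verified by a single summation, without time reversal. Second, the optimal lengths are obtained directly from the resulting exponential family, without duality. Finally, one identity handles both decreasing and constant step sizes, without any convergence theorem for stochastic approximation. When the optimal lengths lie strictly inside the range configured in the algorithm, the identity also shows that a constant step size $\alpha\le1$ keeps the long-run service rates within $O(\alpha)$ of the arrival rates.

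*Index Terms:* CSMA, distributed scheduling, product form, martingale.

## I. Introduction

Links in a wireless network share one medium, and a scheduler has to decide which of them are served at each time. It is called throughput-optimal if it can keep up with every strictly feasible vector of arrival rates. Maximal-weight scheduling [2] has this property, but it solves a hard network-wide optimization problem in every slot.

Adaptive CSMA (Carrier Sense Multiple Access) [3] replaces that optimization by a local rule: a link becomes more aggressive when its service falls behind its arrivals. The convergence of such rules was studied in [4], [5] under the assumption that sensing is instantaneous. In slotted time, however, conflicting links can start together and collide. References [6] and [7] give queue-based protocols for this setting.

Jiang and Walrand [1] treat collisions by fixing the attempt probabilities and adapting the payload lengths. Their main theorem [1, Theorem 3] says that the algorithm converges with decreasing step sizes, and nearly meets the arrival rates with a small constant step size, provided that the required payload lengths are inside its configured range. In this paper we prove the whole theorem, starting from the definition of the protocol, in three steps.

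1. We find the stationary distribution (Section II). In [1], this is done by constructing a reversed process, relabeling its states and checking that its kernel is stochastic. We observe instead that the transmissions which end at a slot boundary and those which begin there are outcomes of the *same random experiment*. Stationarity then says only that the probabilities of these outcomes sum to one.

2. We show that suitable payload lengths exist and are unique (Section III). In [1], this uses a second description of the capacity region, an entropy program and Slater's condition. We use two elementary inequalities, and the second also supplies the drift for the next step.

3. We prove convergence (Section III). For decreasing step sizes, [1] applies the theory of stochastic approximation with controlled Markov noise [8] to a limiting differential equation. For a constant step size, it refers to a longer report. We derive one identity for the squared distance to the optimum. A weighted sum of the identity gives the first case, and its time average gives the second.

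Apart from basic facts on finite Markov chains, the only result from probability that we quote is the convergence of $L^2$-bounded martingales.

The model, the algorithm and the theorems are those of [1], except that we state the constant-step result in a sharper form. The methods also have precedents. Step 1 is a partial balance argument, similar in spirit to the group-local-balance of Boucherie and van Dijk [9]; we have not seen it applied to this protocol. Step 2 is the standard theory of exponential families [10]. Step 3 uses the Poisson equation in the manner of Métivier and Priouret (see [11]), and Younes [12] analyzed a similar recursion for Gibbs fields.

Among recent works, [13] and [14] are the closest to step 3, since both combine a Lyapunov function with the Poisson equation. Reference [13] gives bounds in expectation. Reference [14] gives almost sure rates for a fixed transition kernel, by building a nonnegative almost-supermartingale. Here the kernel changes with the iterate. On the other hand, the iterates are bounded and the channel can always fall idle, so it is enough to invert one finite matrix and sum along the sample path.

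## II. Slotted CSMA with Collisions

### A. Model

There are $K$ links of unit capacity. They are the vertices of a conflict graph $G$, whose edges join the pairs of links that interfere. As in [1], every link hears all of its neighbors in $G$ and always has bits to send.

**Basic protocol.** A link is *free* at the beginning of a slot if neither it nor a neighbor has an unfinished transmission. A free link $k$ starts transmitting with probability $p_k\in(0,1)$, and we put $q_k=1-p_k$. The links that start in a slot form connected components in $G$.

- A component with two or more links is a collision. It lasts $\gamma\ge1$ slots.
- A component $\{k\}$ is a success. It consists of $\tau'\ge1$ slots of overhead followed by a payload. Its total length has p.m.f. $P_k$ and mean $T_k$.

All lengths are integers bounded by some $b_{max}$, and every random choice is made independently. For a component $C$, let $P_C$ be the p.m.f. of its length. This is $P_k$ if $C=\{k\}$, and the point mass at $\gamma$ otherwise.

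### B. Notation

We identify a set of links with its 0-1 indicator vector. For a set $x$, let $S(x)$ be the set of links in $x$ with no neighbor in $x$, and let $h(x)$ be the number of components of $x$ with at least two links. Let $\mathcal X$ be the family of independent sets of $G$, including the empty set.

A *draw* on a set $F$ of links is the following experiment. Turn on each $k\in F$ with probability $p_k$, and then give each component $C$ of the links turned on a length $b$ according to $P_C$. An outcome $d$ is a set of pairs $(C,b)$ with $1\le b\le b_{max}$. If $x$ is the set of links turned on, the probability of $d$ is

$$\nu_F(d)=\prod_{k\in x}p_k\prod_{k\in F\setminus x}q_k\prod_{(C,b)\in d}P_C(b).\tag{1}$$

We allow outcomes of probability zero. If $F$ is empty, the only outcome is $d=\emptyset$.

### C. The service rates

The state $w$ in a slot is a set of triples $(C,b,a)$, one for each component $C$ of the set of active links. Here $b$ is the length of the transmission and $a$ is the position of the current slot within it. The state space contains all such $w$ with $1\le a\le b\le b_{max}$, even if $P_C(b)=0$. It therefore stays the same when the $P_k$ are adjusted later.

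Let $y$ be the set of *unfinished* triples of $w$, those with $a<b$. Let $F(y)$ be the set of links that neither appear in $y$ nor have a neighbor that does. The protocol produces the next state as follows:

> Keep $y$ and increase each of its positions by one. Then add a draw on $F(y)$, with all positions equal to 1.

Denote the transition matrix by $Q$. Let $z(w)\in\mathcal X$ be the set of links that are sending payload, so that $k\in z(w)$ when $w$ contains a triple $(\{k\},b,a)$ with $a>\tau'$.

**Theorem 1.** *(i) The chain has a unique stationary distribution $\pi$. Under $\pi$, the set of active links equals $x$ with probability*

$$p(x)=\frac{g(x)}{E}\prod_{k\in S(x)}T_k,\qquad g(x):=\gamma^{h(x)}\prod_{k\in x}p_k\prod_{k\notin x}q_k,\tag{2}$$

*where $E$ is a normalizing constant.*

*(ii) Suppose that $T_k=\tau'+T_0e^{r_k}$, where $T_0>0$ is fixed and $\mathbf r\in\mathbb R^K$. There are constants $c_\sigma>0$, not depending on $\mathbf r$, such that the stationary probability of $z(w)=\sigma\in\mathcal X$ is*

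$$\rho_{\mathbf r}(\sigma)=\frac{c_\sigma e^{\mathbf r\cdot\sigma}}{E(\mathbf r)},\qquad E=E(\mathbf r)=\sum_{\sigma\in\mathcal X}c_\sigma e^{\mathbf r\cdot\sigma}.\tag{3}$$

See Appendix A for the proof. The *service rate* $s_k(\mathbf r)$ is the stationary probability that link $k$ is sending payload. By (3),

$$\mathbf s(\mathbf r)=\sum_{\sigma\in\mathcal X}\rho_{\mathbf r}(\sigma)\,\sigma=\nabla\log E(\mathbf r).\tag{4}$$

## III. Approaching Throughput-optimality by Length Control

### A. The scheduling problem

Time is divided into periods of $M$ slots, where $M\ge1$ is arbitrary. Let $\mathcal H_i$ be the history up to the end of period $i$. Let $\lambda'_k(i)$ be the traffic that arrives at link $k$ in period $i$, divided by $M$. We assume that, for a constant $\bar\lambda$,

$$0\le\lambda'_k(i)\le\bar\lambda,\qquad \mathbb E[\lambda'_k(i)\mid\mathcal H_{i-1}]=\lambda_k .$$

This includes the i.i.d. Bernoulli arrivals of [1]. Let $s'_k(i)\in[0,1]$ be the fraction of period $i$ in which link $k$ sends payload. As in [1], a link that is short of data pads its payload with dummy bits, and these count towards $s'_k(i)$.

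**Definition 1.** The vector $\lambda$ is *strictly feasible* if it belongs to $\mathcal C$, the interior of the convex hull of $\mathcal X$.

The goal is to give each link a long-run service rate of at least $\lambda_k$.

### B. The algorithm and its convergence

The next result identifies the payload lengths that the links have to find.

**Theorem 2.** *For each $\lambda\in\mathcal C$, exactly one $\mathbf r^*=\mathbf r^*(\lambda)\in\mathbb R^K$ satisfies $\mathbf s(\mathbf r^*)=\lambda$. It maximizes the strictly concave function $L(\mathbf r)=\lambda\cdot\mathbf r-\log E(\mathbf r)$. Moreover,*

$$(\mathbf r-\mathbf r')\cdot(\mathbf s(\mathbf r)-\mathbf s(\mathbf r'))>0\qquad\text{whenever }\mathbf r\ne\mathbf r'.\tag{5}$$

See Appendix B for the proof.

**Algorithm 1 (transmission length control [1]).** Fix $r_{min}<r_{max}$. Start from any fixed channel state and any $\mathbf r(0)\in[r_{min},r_{max}]^K$. At the end of period $i$, link $k$ sets

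$$r_k(i)=r_k(i-1)+\alpha(i)\big[\lambda'_k(i)-s'_k(i)+\tilde h(r_k(i-1))\big].\tag{6}$$

Here $\alpha(i)$ is a deterministic step size, and the penalty is

$$\tilde h(v)=(r_{min}-v)^+-(v-r_{max})^+ .$$

Each success of link $k$ that begins in period $i+1$ obtains its payload length by rounding $T_0e^{r_k(i)}$ up or down at random, preserving the mean:

$$\Pr\{\text{payload}=n\}=\big(1-|n-T_0e^{r_k(i)}|\big)^+,\qquad n=0,1,2,\dots\tag{7}$$

Define

$$\mathcal C(r_{min},r_{max})=\{\lambda\in\mathcal C:\ \mathbf r^*(\lambda)\in(r_{min},r_{max})^K\}.$$

By Theorem 2, these regions increase to $\mathcal C$ as $r_{min}\to-\infty$ and $r_{max}\to\infty$. This is the sense in which the main theorem approaches throughput-optimality.

**Theorem 3.** *Let $\lambda\in\mathcal C(r_{min},r_{max})$, and run Algorithm 1.*

*(i) Suppose that $\alpha(i)\in(0,1]$ is non-increasing, $\sum_i\alpha(i)=\infty$ and $\sum_i\alpha(i)^2<\infty$. Then $\mathbf r(i)\to\mathbf r^*$ with probability 1.*

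*(ii) There is a constant $\beta>0$ such that, for every constant step size $\alpha\in(0,1]$, with probability 1,*

$$\limsup_{J\to\infty}\Big|\frac1J\sum_{i=1}^Js'_k(i)-\lambda_k\Big|\le\beta\alpha\qquad\text{for all }k.$$

*In particular, if $\delta>0$ and $\alpha\le\min\{1,\delta/\beta\}$, then $\liminf_J\frac1J\sum_{i=1}^Js'_k(i)\ge\lambda_k-\delta$ for all $k$, with probability 1.*

Appendix C contains the proof, whose idea is as follows. If the empirical rates in (6) were replaced by $\lambda$ and $\mathbf s(\mathbf r)$, then by (5) a small step would bring $\mathbf r$ closer to $\mathbf r^*$. The error of this replacement is a martingale difference, plus a telescoping term, plus a term of order $\alpha(i)$. For part (ii), note that $r_k(i)$ is bounded, so a lasting gap between arrivals and service must be offset by the penalty. The penalty adds to the drift towards $\mathbf r^*$, and so its time average is small.

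*Remark.* The constant $\beta$ depends on the network, the traffic and the fixed parameters of the algorithm, and it may be large. The positive recurrence of the queues under a modified algorithm, and the bounds on the size of $\mathbf r^*$, are separate results of [1]. They are not needed for Theorem 3 and we do not revisit them.

## IV. Conclusion

We have given a self-contained proof of the convergence theorem of [1] for both kinds of step size. The product form holds because one draw replaces another at every slot boundary. It makes the set of links sending payload an exponential family, which yields both the target $\mathbf r^*$ and the drift towards it. The possibility of an idle channel then controls the noise. We have not tried to optimize the constant $\beta$, and it would be useful to know how it depends on the conflict graph.

## Appendix: Proofs of the Theorems

### A. Proof of Theorem 1

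From any state, $b_{max}$ or more slots without a new attempt lead to the idle state $\emptyset$. So the finite chain has only one recurrent class, and its stationary distribution is unique. We claim that it is

$$\pi(w)=\frac1E\prod_{k\in x}p_k\prod_{k\notin x}q_k\prod_{(C,b,a)\in w}P_C(b),\tag{8}$$

where $x$ is the set of active links of $w$.

Fix a state $w'$. Take its triples with $a>1$, decrease their positions by one, and call the result $y$. Put $F=F(y)$. Distinct components are not adjacent, so the other triples of $w'$ lie in $F$. They form an outcome $d'$ of a draw on $F$.

A state $w$ can lead to $w'$ only if its set of unfinished triples is $y$. These states correspond one-to-one to the outcomes $d$ of a draw on $F$, through

$$w=y\cup\{(C,b,b):(C,b)\in d\}.$$

In (8), the states $w$ and $w'$ share the factor $1/E$, the factors of the links outside $F$, and the factors of the triples coming from $y$. Call the product of these $m$. By (1),

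$$\pi(w)=m\,\nu_F(d),\qquad Q(w,w')=\nu_F(d'),\qquad \pi(w')=m\,\nu_F(d').$$

Hence

$$\sum_w\pi(w)Q(w,w')=m\,\nu_F(d')\sum_d\nu_F(d)=\pi(w'),$$

which proves the claim.

Now sum (8) over the states with a given $x$. A transmission of length $b$ has $b$ positions, so a component $C$ contributes $\sum_b bP_C(b)$. This is $\gamma$ for a collision and $T_k$ for a success of link $k$, which gives (2).

Of the contribution $T_k$, the overhead positions account for $\tau'$ and the payload positions for $T_0e^{r_k}$. Splitting each $T_k$ in this way and summing over $x$ gives (3), with

$$c_\sigma=T_0^{|\sigma|}\sum_{x:\,S(x)\supseteq\sigma}g(x)\,(\tau')^{|S(x)|-|\sigma|}.$$

The term $x=\sigma$ shows that $c_\sigma>0$. ∎

### B. Proof of Theorem 2

*1) Existence.* Choose $\eta>0$ such that the closed Euclidean ball of radius $\eta$ around $\lambda$ lies in the convex hull of $\mathcal X$. For every $\mathbf r$, some $\sigma\in\mathcal X$ then satisfies $\mathbf r\cdot\sigma\ge\mathbf r\cdot\lambda+\eta\|\mathbf r\|$. Keeping only this term of $E(\mathbf r)$ gives

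$$L(\mathbf r)\le-\eta\|\mathbf r\|-\log\min_\sigma c_\sigma .$$

So $L$ attains its maximum at some $\mathbf r^*$. By (4), $\nabla L=\lambda-\mathbf s$, and therefore $\mathbf s(\mathbf r^*)=\lambda$.

*2) Uniqueness.* By (3), $\log\rho_{\mathbf r}(\sigma)-\log\rho_{\mathbf r'}(\sigma)$ equals $(\mathbf r-\mathbf r')\cdot\sigma$ plus a term that does not depend on $\sigma$. The left side of (5) is thus

$$\sum_{\sigma\in\mathcal X}\big(\rho_{\mathbf r}(\sigma)-\rho_{\mathbf r'}(\sigma)\big)\big(\log\rho_{\mathbf r}(\sigma)-\log\rho_{\mathbf r'}(\sigma)\big).$$

This is positive unless $\rho_{\mathbf r}=\rho_{\mathbf r'}$. In that case $\mathbf r=\mathbf r'$, because $\rho_{\mathbf r}(\{k\})/\rho_{\mathbf r}(\emptyset)$ determines $r_k$. This proves (5), which implies that $\mathbf r^*$ is unique and that $L$ is strictly concave. ∎

### C. Proof of Theorem 3

We use the convergence of $L^2$-bounded martingales [16, Ch. 12] in the following form.

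**(M)** If $\xi_i$ are uniformly bounded martingale differences and $a_i$ are constants with $\sum_i a_i^2<\infty$, then $\sum_i a_i\xi_i$ converges almost surely. In particular, by Kronecker's lemma with $a_i=1/i$, we have $\frac1J\sum_{i\le J}\xi_i\to0$ almost surely.

#### 1) Preliminaries

For every $v$, we have $v+\tilde h(v)\in[r_{min},r_{max}]$. By (6), $r_k(i)$ is a convex combination, with weights $1-\alpha(i)$ and $\alpha(i)$, of $r_k(i-1)$ and

$$r_k(i-1)+\tilde h(r_k(i-1))+\lambda'_k(i)-s'_k(i)\in[r_{min}-1,\ r_{max}+\bar\lambda].$$

So $\mathbf r(i)$ never leaves the box $\mathcal B=[r_{min}-1,r_{max}+\bar\lambda]^K$. We can therefore fix one $b_{max}$, and one finite state space, for the initial state and all $\mathbf r\in\mathcal B$.

Write $Q_{\mathbf r}$ and $\pi_{\mathbf r}$ for the transition matrix and stationary distribution when the payloads follow (7) with parameter $\mathbf r$. The entries of $Q_{\mathbf r}$ are polynomials in the probabilities (7), so they are Lipschitz on $\mathcal B$. We treat functions of the state as column vectors.

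The solution in the next lemma is the usual sum of $f_{\mathbf r}$ up to the return to a reference state (see, e.g., [15]).

**Lemma 1.** *Let $f_{\mathbf r}$ be a real function of the state that is Lipschitz in $\mathbf r\in\mathcal B$ and satisfies $\pi_{\mathbf r}f_{\mathbf r}=0$. Then there is a function $u_{\mathbf r}$, bounded and Lipschitz in $\mathbf r\in\mathcal B$, such that $u_{\mathbf r}-Q_{\mathbf r}^Mu_{\mathbf r}=f_{\mathbf r}$.*

*Proof.* Let $A_{\mathbf r}$ be $Q_{\mathbf r}^M$ with the column of the idle state replaced by zeros. From any state, the channel is idle after $Mb_{max}$ slots with positive probability. So every row sum of $A_{\mathbf r}^{b_{max}}$ is less than 1, and $I-A_{\mathbf r}$ is invertible. Its determinant is bounded away from zero on the compact set $\mathcal B$. By Cramer's rule, $u_{\mathbf r}:=(I-A_{\mathbf r})^{-1}f_{\mathbf r}$ is bounded and Lipschitz. It satisfies

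$$f_{\mathbf r}=u_{\mathbf r}-Q_{\mathbf r}^Mu_{\mathbf r}+Q_{\mathbf r}^M(\cdot,\emptyset)\,u_{\mathbf r}(\emptyset).$$

Multiplying on the left by $\pi_{\mathbf r}$ gives $0=\pi_{\mathbf r}(\emptyset)u_{\mathbf r}(\emptyset)$. Since $\pi_{\mathbf r}(\emptyset)>0$ by (8), the last term of the display vanishes. ∎

#### 2) The basic identity

Apply $\tilde h$ to vectors coordinatewise, and define

$$V_i=\tfrac12\|\mathbf r(i)-\mathbf r^*\|^2,\qquad D(\mathbf r)=(\mathbf r-\mathbf r^*)\cdot\big(\mathbf s(\mathbf r)-\lambda-\tilde h(\mathbf r)\big).$$

Let $\kappa=\min_k\min\{r^*_k-r_{min},\,r_{max}-r^*_k\}$, which is positive by assumption. If $\tilde h(r_k)\neq0$, then $r_k-r_k^*$ has the opposite sign and has absolute value at least $\kappa$. Together with (5), this gives

$$D(\mathbf r)\ge\kappa\sum_k|\tilde h(r_k)|,\qquad\text{and}\qquad D(\mathbf r)>0\ \text{ for }\mathbf r\ne\mathbf r^*.\tag{9}$$

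Below, $O(\alpha(i))$ denotes a term whose absolute value is at most $\alpha(i)$ times a deterministic constant that depends neither on $i$ nor on the step sizes. Abbreviate $\mathbf r=\mathbf r(i-1)$. The bracket in (6) is bounded, so expanding the square gives

$$\frac{V_i-V_{i-1}}{\alpha(i)}+D(\mathbf r)=e_i+O(\alpha(i)),\tag{10}$$

where

$$e_i=(\mathbf r-\mathbf r^*)\cdot\big(\lambda'(i)-\lambda+\mathbf s(\mathbf r)-\mathbf s'(i)\big).$$

Let $w(i)$ be the state in the last slot of period $i$, with $w(0)$ the initial state. Given $\mathcal H_{i-1}$, the channel makes $M$ transitions from $w(i-1)$ according to $Q_{\mathbf r}$. Hence $\mathbb E[e_i\mid\mathcal H_{i-1}]=f_{\mathbf r}(w(i-1))$, where

$$f_{\mathbf r}(w)=(\mathbf r-\mathbf r^*)\cdot\Big(\mathbf s(\mathbf r)-\frac1M\sum_{j=1}^M(Q_{\mathbf r}^jz)(w)\Big).$$

This function is Lipschitz in $\mathbf r\in\mathcal B$. Also $\pi_{\mathbf r}f_{\mathbf r}=0$, because $\pi_{\mathbf r}Q_{\mathbf r}^jz=\pi_{\mathbf r}z=\mathbf s(\mathbf r)$. Take $u_{\mathbf r}$ from Lemma 1 and put

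$$\xi_i=e_i+u_{\mathbf r}(w(i))-u_{\mathbf r}(w(i-1)),\qquad U_i=u_{\mathbf r(i)}(w(i)).$$

Both sequences are uniformly bounded, and

$$\mathbb E[\xi_i\mid\mathcal H_{i-1}]=\big(f_{\mathbf r}+Q_{\mathbf r}^Mu_{\mathbf r}-u_{\mathbf r}\big)(w(i-1))=0 .$$

We have $u_{\mathbf r}(w(i-1))=U_{i-1}$, and the Lipschitz property gives $u_{\mathbf r}(w(i))=U_i+O(\alpha(i))$. So (10) becomes

$$\frac{V_i-V_{i-1}}{\alpha(i)}+D(\mathbf r(i-1))=\xi_i+U_{i-1}-U_i+O(\alpha(i)).\tag{11}$$

#### 3) Part (i): Decreasing step size

Multiply (11) by $\alpha(i)$ and sum over $i\le J$. On the right side:

- $\sum_i\alpha(i)\xi_i$ converges almost surely by (M);
- $\sum_i\alpha(i)(U_{i-1}-U_i)$ converges by Dirichlet's test, since $\alpha(i)\downarrow0$ and $U_i$ is bounded;
- the remainders are summable, since $\sum_i\alpha(i)^2<\infty$.

So, almost surely,

$$V_J+\sum_{i=1}^J\alpha(i)D(\mathbf r(i-1))$$

has a finite limit. Both terms are nonnegative and the second is nondecreasing, so each has a finite limit.

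If $\lim_J V_J>0$, then $\mathbf r(i)$ eventually stays in a compact subset of $\mathcal B\setminus\{\mathbf r^*\}$. There the continuous function $D$ has a positive minimum, by (9). Since $\sum_i\alpha(i)=\infty$, the second term would diverge. Therefore $V_J\to0$, that is, $\mathbf r(J)\to\mathbf r^*$.

#### 4) Part (ii): Constant step size

Average (11) over $i\le J$. The terms in $V$ and $U$ telescope and are bounded, and the average of the $\xi_i$ tends to zero by (M). So there is a constant $\beta_0>0$, not depending on $\alpha$, such that almost surely

$$\limsup_{J\to\infty}\frac1J\sum_{i=1}^JD(\mathbf r(i-1))\le\beta_0\alpha.\tag{12}$$

Averaging (6) gives

$$\frac1J\sum_{i=1}^Js'_k(i)-\lambda_k=\frac1J\sum_{i=1}^J\big(\lambda'_k(i)-\lambda_k\big)-\frac{r_k(J)-r_k(0)}{\alpha J}+\frac1J\sum_{i=1}^J\tilde h(r_k(i-1)).$$

The first term on the right tends to zero almost surely by (M). The second tends to zero because $\mathbf r(J)\in\mathcal B$. By (9) and (12), the absolute value of the third has upper limit at most $\beta_0\alpha/\kappa$. This proves part (ii) with $\beta=\beta_0/\kappa$. ∎
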